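# Cluster-wise Regret in Polynomial Time for Linear Bandits on an Arbitrary User Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits whose users are the vertices of a known graph. Users arrive uniformly at random. Sets of $K$ arms in the unit ball of $\mathbb R^d$ are drawn i.i.d. from an unknown distribution, with no diversity condition. Take any hidden set of users who share a preference vector, form at most a fraction $\alpha$ of the graph, and have resistance-weighted boundary at most $s$. We give a polynomial-time policy that, when tuned with $\alpha$ and $s$, keeps the regret of this set over $T$ rounds at $\tilde O(\sqrt{K\alpha HT})$, where
$$H=d+\min\Big\{s\sqrt d,\ \sqrt{s(d+s)/\alpha}\Big\}.$$
The other users need only be stationary: they may be neither clustered nor linear. If their rewards are adversarial, the bound holds with $H=d+s/\alpha$.

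Under the bipartite planted clique conjecture, the first rate is optimal among polynomial-time policies, up to subpolynomial factors, for constant $K$, $s\le d$, polynomially related parameters and long enough horizons. Under the same conjecture, we obtain a two-cluster model in which near-optimal regret is attainable in polynomial time although near-optimal square-loss regression is not.

## 1 Introduction

A recommender system that serves many users can learn faster by pooling the feedback of people with the same tastes. A social graph indicates who these people may be, but does not name the groups. The natural benchmark is an oracle that knows the groups and runs one linear bandit for each. On a group that receives $\alpha T$ of the $T$ rounds, its worst-case regret with a constant number of arms is of order $\sqrt{d\alpha T}$, up to logarithms [Chu et al., 2011].

The paper *Network Lasso Bandits* [Anonymous], cited below as NLB, pursues this benchmark in high dimension without estimating the groups. It plays greedily with respect to a total variation estimator and derives its regret bound from an oracle inequality in Frobenius norm. The analysis assumes that every user is clustered and that the contexts satisfy symmetry and restricted eigenvalue conditions. It also needs the boundary weight to be negligible relative to the square root of a topological centrality index. No lower bound is given.

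We ask the question behind that work: *how well must a group be separated from the rest of the graph for an efficient policy to serve it as well as the oracle does?* We treat one group at a time and assume no structure among the other users.

The difficulty lies in the dimension. Ordering the users along a random spanning tree cuts a group with boundary $s$ into about $s$ intervals. Learning these intervals separately costs $sd$ parameters. To pay for $d$ only once, a policy must find out which intervals belong together before it can estimate any single one.

Our bounds on the regret of a group have the form $\tilde O(\sqrt{K\alpha HT})$. They assume uniform arrivals and i.i.d. action sets, and they use one parameter tuned with $\alpha$ and $s$.

| Computation | Other users | $H$ | $H=O(d)$ when |
|---|---|---|---|
| unlimited | adversarial | $d+s$ | $s\le d$ |
| polynomial | stationary | $d+\min\{s\sqrt d,\sqrt{s(d+s)/\alpha}\}$ | $s\le\max\{\sqrt d,\alpha d\}$ |
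| polynomial | adversarial | $d+s/\alpha$ | $s\le\alpha d$ |

The first row follows from known tools and serves as a reference. Our contributions are these.

- We prove the other two rows for a single policy, on every connected graph (Theorem 2). No condition on the context covariance and no gap between preference vectors is needed.
- Under the bipartite planted clique conjecture, we prove that the threshold $\max\{\sqrt d,\alpha d\}$ cannot be raised by a polynomial factor. For constant $K$ and $s\le d$, the whole second row is optimal in this sense (Theorem 3).
- In the model of NLB with $k$ clusters on an unweighted graph, we obtain total regret $\tilde O(\sqrt{KkdT})$ with up to $c_{\mathcal G}\,d$ boundary edges, where $c_{\mathcal G}$ is the centrality index (Corollary 1). The regret theorem of NLB requires $o(\sqrt{c_{\mathcal G}})$ boundary edges.
- With two clusters and $s=d$, our regret is $\tilde O(\sqrt{KdT})$. Under the same conjecture, polynomial-time regression in this model loses a factor $d^{1/2-o(1)}$ in squared error (Theorem 4).

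Section 2 reviews earlier work and Section 3 sets up the model. The policy is in Section 4, its guarantees in Section 5, and the lower bounds in Section 6. Full proofs are in the appendices.

## 2 Related work

**Bandits on a user graph.** Cesa-Bianchi et al. [2013a] share information through Laplacian regularization, and NLB through total variation. Reducing a graph to a line by a random spanning tree is a technique from graph prediction [Cesa-Bianchi et al., 2013b]. Herbster et al. [2021] use it for finite-armed adversarial bandits, with regret governed by the resistance-weighted cut. We use the same reduction. Our concern is to avoid multiplying the cut by the dimension.

**Clustering of bandits.** The line of work started by Gentile et al. [2014] typically assumes a gap between clusters and a lower bound on the context covariance. Lee et al. [2023] and Lu and Zhang [2026] remove such conditions for a fixed finite set of arms. These works assume that all users are clustered, and their bounds grow with the number of users. From the last two we borrow the idea of exploring at several accuracies, so that rare clusters are learned more coarsely. Our exploration rule is inverse gap weighting [Abe and Long, 1999, Foster and Rakhlin, 2020, Simchi-Levi and Xu, 2022].

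**Guarantees for a subgroup.** Awerbuch and Kleinberg [2008] protect a coalition of honest users from dishonest ones when the set of resources is finite. Measuring an attack by the edges it forms with honest users is the viewpoint of Yu et al. [2006]. Subgroup regret can be obtained from specialists [Freund et al., 1997, Blum and Lykouris, 2020], but here that takes exponentially many of them.

**Mixtures and list decoding.** Returning a list that contains a good estimate is the model of Charikar et al. [2017]. For regression from small batches, see Kong et al. [2020], Das et al. [2023] and, closest to our estimation step, Jain et al. [2024]. Our subroutine combines the recursive halving of dimension of Lai et al. [2016] with distance tests after projection, as in Vempala and Wang [2004]. Its adversarial mode recovers the known list-decoding rate up to logarithms.

**Computational lower bounds.** Even et al. [2024] give low-degree evidence for a related threshold in offline Gaussian clustering. Our reduction starts from a conjecture of Brennan and Bresler [2020]. It uses Gaussianization, cloning and rotation devices in the manner of Ma and Wu [2015] and Brennan et al. [2018].

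## 3 Problem setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known connected graph on $n$ users, with edge weights $w_e>0$. In round $t\le T$ the policy sees a user $m(t)$ and an action set $\mathcal A(t)$. It plays $x(t)\in\mathcal A(t)$ and observes a reward $y(t)$. The horizon $T$ is known.

**Assumption 1 (Arrivals).** *The user $m(t)$ is uniform on $\mathcal V$. The set $\mathcal A(t)$ consists of $K$ vectors in the unit ball of $\mathbb R^d$ and has a fixed unknown law. The two are independent of each other and of the past.*

A user is *linear with vector $\theta$*, where $\|\theta\|\le1$, if on that user's rounds
$$y(t)=\langle\theta,x(t)\rangle+\eta(t).\tag{1}$$
Here $\eta(t)$ is centered and 1-sub-Gaussian given everything that precedes the reward.

**Definition 1 (Cluster).** *A cluster is a nonempty set $\mathcal C$ of linear users with a common vector $\theta$. It need not be connected or maximal. Its mass is $|\mathcal C|/n$. Its boundary and its regret are*
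$$s(\mathcal C)=\sum_{e\in\partial\mathcal C}w_eR_e,\qquad \mathcal R_{\mathcal C}(T)=\mathbb E\sum_{t:\,m(t)\in\mathcal C}\ \max_{x\in\mathcal A(t)}\langle\theta,x-x(t)\rangle,$$
*where $\partial\mathcal C$ is the set of edges leaving $\mathcal C$ and $R_e$ is the effective resistance across $e$ for the conductances $w$.*

Since $w_eR_e\le1$, we have $s(\mathcal C)\le|\partial\mathcal C|$ whatever the graph looks like elsewhere. We consider two environments.

- **Stationary.** Each user outside $\mathcal C$ is either linear with its own vector, or draws its reward afresh from an arbitrary fixed law that depends on the user and the arm.
- **Adversarial.** Rewards outside $\mathcal C$ may depend arbitrarily on the current round and the entire past, including the policy's past random choices.

For $\alpha\in(0,1]$ and $s\ge1$, define
$$H(\alpha,s)=\begin{cases}d+\min\big\{s\sqrt d,\ \sqrt{s(d+s)/\alpha}\big\}&\text{(stationary)},\\[2pt] d+s/\alpha&\text{(adversarial)}.\end{cases}\tag{2}$$

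Set $\ell=\lceil c_0\log(2dKT)\rceil$ for a sufficiently large absolute constant $c_0$. The symbol $\lesssim$ hides absolute constants that do not depend on $c_0$. Running times count real arithmetic and standard linear algebra operations.

## 4 Algorithm

The policy has one parameter $B\in[1,T]$, which sets the amount of exploration. We round it down to a power of two.

**Preprocessing.** Rewards are randomly rounded to $\pm1$ as in Lemma 2. We draw a spanning tree with probability proportional to the product of its edge weights and list the users in depth-first order. The $i$-th user owns the interval $[(i-1)/n,i/n)$. In each round we draw a *position* $\xi$ uniformly from the current user's interval. Positions are thus i.i.d. uniform on $[0,1)$.

**Gap distance.** Given an action set $\mathcal A$ and a vector $v$ in the unit ball, let $\Delta_v(x)=\max_{x'\in\mathcal A}\langle v,x'-x\rangle\in[0,2]$. Define
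$$\rho_{\mathcal A}(v,v')=\max_{x\in\mathcal A}\Big|\sqrt{\Delta_v(x)}-\sqrt{\Delta_{v'}(x)}\Big|,\qquad \rho(v,v')^2=\mathbb E\,\rho_{\mathcal A}(v,v')^2 .$$
Replacing the expectation by an average over recorded action sets gives $\hat\rho$. All three are pseudometrics bounded by $\sqrt2$.

**Designs.** The design with center $v_0$ and temperature $\gamma$ gives each arm $x$ the probability
$$\frac{\gamma}{K(\gamma+\Delta_{v_0}(x))}$$
and puts the remaining probability on a greedy arm for $v_0$. We write $q(x)$ for the resulting probabilities and $\Sigma=\mathbb E\sum_{x\in\mathcal A}q(x)xx^\top$.

**List estimation.** Algorithm 1 receives data from $M$ sources in $4D$ successive folds, where $D=\lfloor\log_2d\rfloor+1$. Each source supplies one vector in $\mathbb R^d$ per fold. The aim is to estimate the mean of a given source, the anchor, with the help of unidentified sources that have the same mean.

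> **Algorithm 1: Halving**
>
> **Input:** the folds, an anchor $a$, a noise level $\nu$, and a mode (split or robust).
>
> Set $S=[M]$, $V=\mathbb R^d$ and $\hat\mu=0$. While $r=\dim V\ge1$:
> 1. Project the next four folds on $V$, obtaining $g_i^1,\dots,g_i^4$. In robust mode, replace all four by $g_i^1$.
> 2. Remove $i$ from $S$ if $\langle g_i^1-g_a^1,\,g_i^2-g_a^2\rangle$ exceeds $4\nu\sqrt r$ (split mode) or $4\nu r$ (robust mode).
> 3. Let $\hat G$ be the symmetric part of $\sum_{i\in S}(g_i^3-\bar g^3)(g_i^4-\bar g^4)^\top$, acting on $V$. Bars denote averages over $S$.
> 4. Let $W\subseteq V$ be spanned by the eigenvectors of the $\lceil r/2\rceil$ smallest eigenvalues of $\hat G$. Add the projection $P_W\bar g^3$ to $\hat\mu$ and replace $V$ by $V\cap W^\perp$.
>
> **Output:** $\hat\mu$.

**Schedule.** The policy runs in epochs $J=1,2,\dots$, and epoch $J$ has stages $j=0,\dots,J$. Put
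$$\tau_j=2^{1-j},\qquad\lambda_j=2^{J-j},\qquad u_j=K\ell^6/\tau_j^2,\qquad t_J=B\lambda_j^2u_j=KB\ell^6\,4^{J-1}.$$
The *cells* of stage $j$ are the $B\lambda_j$ dyadic intervals of length $1/(B\lambda_j)$. For $j\ge1$, each is the union of two cells of stage $j-1$, its children.

A *window* consists of $2t_J$ consecutive rounds. To *collect* $N$ samples from an interval is to play a specified design on the first $N$ rounds of the window whose position falls in that interval. Missing samples are filled with zeros. These rounds are *exploratory*. Every other round is played greedily with the vector that the previous epoch assigned to the position, or with $0$ in the first epoch.

> **Algorithm 2: Epoch $J$ of the policy**
>
> Spend one window recording $t_J$ action sets, which define $\hat\rho$. Declare every stage-0 cell $I$ *live*, with vector $v_I=0$.
>
> **For** $j=1,\dots,J$:
>
> A cell $I$ is *active* if both children are live and their vectors are within $\hat\rho$-distance $2\sqrt{\tau_{j-1}}$. It then inherits the vector $\bar v_I$ of its left child. Run $\ell$ trials of steps 1–4.
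>
> 1. **Group.** Partition the active cells by Fact 1, using the $\hat\rho$-distances between inherited vectors and radius $2\sqrt{\tau_{j-1}}$. Give each group the design of temperature $\ell^2\tau_j$ centered at one of its inherited vectors.
> 2. **Whiten.** Spend one window recording $t_J$ new action sets. For each group, let $\hat\Sigma$ be the average of $\sum_xq(x)xx^\top$ over them, and let $A=\hat\Sigma+(\ell/u_j)I_d$.
> 3. **Build lists.** For each dyadic length $\delta\in[1/(B\lambda_j^2),1]$:
>    - Select independently, with probability $1/\lambda_j$, each dyadic interval of length $\delta$ that is covered by a single group.
>    - In each of $4D$ windows, collect $t_J\delta$ samples from every selected interval with its group's design. The average of $A^{-1/2}xy$ over these samples is the interval's vector for that fold.
>    - Within each group, run Algorithm 1 with $\nu=16\ell/(t_J\delta)$, for every anchor and both modes. For each output $\hat\mu$, and each first-fold vector $\hat\mu$, add to the group's list the point of the unit ball closest to $A^{-1/2}\hat\mu$ in the norm $\|\cdot\|_A$.
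> 4. **Choose.** In one window, collect $u_j$ samples from each active cell with its group's design. The cell chooses the vector in its group's list with the least squared error on them.
>
> For each active $I$, look for one of its $\ell$ choices that lies within $\hat\rho$-distance $\frac23\sqrt{\tau_j}$ of more than half of them, and call it $v_I$. Declare $I$ live if $v_I$ exists and $\hat\rho(v_I,\bar v_I)\le2\sqrt{\tau_{j-1}}$.
>
> **Output:** assign to each position the vector of the largest live cell that contains it.

An epoch with $t_J>T$ never leaves its first window. In any other epoch there are $O(T)$ cells and intervals, and the lists have length $O(T)$. The total running time is therefore polynomial in $n,d,K,T$.

## 5 Analysis

The proof has two main ingredients. A design whose center is roughly right is cheap to play, and regression under it improves the gap distance. Algorithm 1 then performs this regression for a cluster whose members are unknown.

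### 5.1 Exploration and the gap distance

**Lemma 1 (Cost and benefit of a design).** *Let $\theta,v,v_0$ lie in the unit ball, and consider the design with center $v_0$ and temperature $\gamma$.*

*(a) For a user with vector $\theta$, one round of the design has expected regret at most $2\gamma+2\rho(v_0,\theta)^2$. One greedy round with $v$ has expected regret at most $\rho(v,\theta)^2$.*

*(b) If $\rho(v_0,\theta)^2\le\gamma$ and $\sqrt K\|v-\theta\|_\Sigma\le\gamma$, then $\rho(v,\theta)^2\le11\sqrt K\|v-\theta\|_\Sigma$.*

Part (b) takes the place of a restricted eigenvalue condition. The matrix $\Sigma$ may be singular. Moreover, $\rho$ does not depend on the user or the design, so cells with different histories can be compared and grouped.

### 5.2 List estimation

Call a source *regular with mean $\mu_i$* if in each fold its error $e=g_i-\mu_i$ satisfies
$$\mathbb Ee=0,\quad\mathbb Eee^\top\preceq\nu I_d,\quad\|e\|^2\le\nu T^2,\quad\mathbb P\big(\langle v,e\rangle^2>\nu\|v\|^2\big)\le e^{-\ell}\ \ \text{for all }v.\tag{3}$$
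We also require that the errors of regular sources be mutually independent, and that those of each fold be jointly independent of all data in earlier folds.

**Theorem 1 (Estimating one component).** *Let $M\le T$. Suppose that a fixed set $S^\star$ of $h$ regular sources, including the anchor, has common mean $\mu$. Each statement below holds with probability at least $0.98$.*

*(a) If all sources are regular, with arbitrary means, split mode gives*
$$\|\hat\mu-\mu\|^2\lesssim\frac{\ell^4\nu}{h}\Big(d+\min\big\{h\sqrt d,\ \sqrt{M(d+h)}\big\}\Big).$$

*(b) Whatever the other sources supply, robust mode gives $\|\hat\mu-\mu\|^2\lesssim\ell^2\nu(d+M)/h$.*

In split mode, the test in dimension $r$ keeps only means within squared distance about $\nu\sqrt r$ of $\mu$. This bounds the trace of their scatter matrix, and hence half of its eigenvalues. The first bound is useful for small $r$ and the second for large $r$. Their geometric mean does not depend on $r$.

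### 5.3 Regret bound

**Theorem 2 (Cluster-wise regret).** *Under Assumption 1, run the policy with any $B\in[1,T]$. Let $\mathcal C$ be any cluster with mass at most $\alpha\le1$ and $s(\mathcal C)\le s$, where $s\ge1$. In either environment, with $H$ given by (2),*
$$\mathcal R_{\mathcal C}(T)\lesssim\ell^{10}\sqrt{KT}\left(\alpha\sqrt B+\frac{H(\alpha,s)}{\sqrt B}\right).$$
*In particular, $B=\min\{H(\alpha,s)/\alpha,\,T\}$ gives $\mathcal R_{\mathcal C}(T)\lesssim\ell^{10}\sqrt{K\alpha H(\alpha,s)T}$.*

The policy does not depend on $\mathcal C$, so the first inequality applies to all clusters at once. The number of users does not appear in it.

It matters that $\alpha$ is only an *upper* bound on the mass, although $H$ decreases in $\alpha$. This is a consequence of step 3, which explores a few intervals heavily instead of exploring all of them lightly. For example, take $\alpha=1$ in the adversarial environment. A cluster with at most $s$ outgoing edges then has regret $\tilde O(\sqrt{K(d+s)T})$, however many fake accounts the rest of the graph contains.

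### 5.4 Piecewise constant preferences

**Corollary 1 (Total regret).** *Under Assumption 1, suppose $\mathcal V$ has a partition $\mathcal P$ into $k\ge2$ clusters with $\sum_{\mathcal C\in\mathcal P}s(\mathcal C)\le s$. Let*
$$H_{\mathcal P}=kd+\min\big\{s\sqrt d,\ \sqrt{ks(kd+s)}\big\}.$$
*With $B=\min\{H_{\mathcal P},T\}$, the total regret is $\tilde O(\sqrt{KH_{\mathcal P}T})$. This is $\tilde O(\sqrt{KkdT})$ if $s\lesssim\max\{d,k\sqrt d\}$, and $\tilde O(\sqrt{K(d+s)T})$ if $k$ is bounded.*

To compare with NLB, let the graph be unweighted and the clusters connected. Let $\partial\mathcal P$ be the set of edges between clusters and $L_{\mathcal C}$ the Laplacian of $\mathcal C$. The centrality index is defined by $1/c_{\mathcal G}=\max_{\mathcal C}\max_{m\in\mathcal C}(L_{\mathcal C}^\dagger)_{mm}$. Proposition 2 shows that
$$\sum_{\mathcal C\in\mathcal P}s(\mathcal C)\le2(k-1)+4|\partial\mathcal P|/c_{\mathcal G}.$$
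So for constant $K$, the oracle's worst-case rate $\sqrt{kdT}$ is attained up to logarithms whenever $|\partial\mathcal P|\le c_{\mathcal G}d$.

## 6 Lower bounds

We first record what is possible with unlimited computation.

**Proposition 1.** *Under Assumption 1, for every $B\in[1,T]$ there is an exponential-time policy with*
$$\mathcal R_{\mathcal C}(T)=\tilde O\Big(\sqrt{KT}\,\big(\alpha\sqrt B+(d+s)/\sqrt B\big)\Big)$$
*for every cluster as in Theorem 2, in both environments. Here $\tilde O$ also hides $\log n$.*

The additional terms in (2) therefore have no statistical cause. To show that they are needed in polynomial time, we use the following hypothesis.

**Conjecture (Bipartite planted clique; Brennan and Bresler, 2020, Conjecture 2.3).** *Let $n$ and $d$ be polynomial in one another, and let $k_1=o(\sqrt n)$ and $k_2=o(\sqrt d)$. No randomized polynomial-time test distinguishes, with error tending to zero, a uniform $n\times d$ binary matrix from one in which a uniformly chosen $k_1\times k_2$ submatrix has been set to one.*

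A *simple instance* has the unweighted complete graph, only linear users, standard Gaussian noise, and action set $\{e_i,-e_i\}$, where $e_i$ is a uniformly random basis vector. Its contexts are symmetric and isotropic.

**Theorem 3 (Computational lower bound).** *Assume the conjecture. Fix $a,b,\varepsilon>0$, and let $s=d^a$ and $\alpha=d^{-b}$. Let $T\ge4(sd/\alpha)^2$ be polynomially bounded in $d$. No polynomial-time policy guarantees, for all large $d$, that*
$$\mathcal R_{\mathcal C}(T)\le d^{-\varepsilon}\sqrt{\alpha T\min\big\{s\sqrt d,\ \sqrt{sd/\alpha}\big\}}$$
*on every simple instance and for every cluster of mass at most $\alpha$ and boundary at most $s$. This holds even if the policy knows $\alpha$ and $s$.*

Combine this with the lower bound $\sqrt{d\alpha T}$, which holds even for the oracle. In the range of Theorem 3 and for constant $K$, the stationary rate of Theorem 2 is then optimal up to $d^{o(1)}$ whenever $s\le d$. Also, if $s$ exceeds $\max\{\sqrt d,\alpha d\}$ by a polynomial factor, the minimum in Theorem 3 exceeds $d$ by a polynomial factor. This identifies the threshold for oracle regret. When $\alpha\ge d^{-1/2}$, our policy reaches that threshold even against adversarial users.

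The same reduction applies to estimation. Write $\Theta$ for the $n\times d$ matrix of preference vectors. On a simple instance, the mean squared prediction error of $\hat\Theta$ is $\|\hat\Theta-\Theta\|_F^2/(nd)$.

**Theorem 4 (Regression with two clusters).** *Assume the conjecture. Fix $a,\varepsilon>0$, let $s=d^a$, and let $T\ge4s^4d^2$ be polynomially bounded in $d$. No polynomial-time estimator based on $T$ rounds guarantees, for all large $d$,*
$$\mathbb E\,\frac{\|\hat\Theta-\Theta\|_F^2}{nd}\le d^{-\varepsilon}\,\frac{s\sqrt d}{T}$$
*on every simple instance that consists of two clusters of boundary at most $s$.*

Take $s=d$. The reductions of Foster and Rakhlin [2020] and Simchi-Levi and Xu [2022] turn a prediction error $E/T$ into a regret bound $\sqrt{KET}$. With a polynomial-time regression method, that bound is at best $d^{3/4-o(1)}\sqrt T$. Corollary 1 gives $\tilde O(\sqrt{dT})$ for the same parameter class and every two-arm context distribution.

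## 7 Conclusion and future perspectives

With uniform arrivals and i.i.d. action sets, the regret of a cluster can be controlled by its own mass and boundary. For constant $K$ and stationary users elsewhere, oracle regret is attainable in polynomial time, up to logarithms, for boundaries up to $\max\{\sqrt d,\alpha d\}$. Under the bipartite planted clique conjecture, this threshold is sharp up to subpolynomial factors.

Some questions remain. We have not determined the polynomial-time rate for all $s>d$, nor the full rate against adversarial users. The parameter $B$ must be tuned, and we have not optimized the dependence on $K$ or the logarithmic factors. It would also be useful to know whether a convex program as simple as the network lasso has a cluster-wise guarantee of this strength.

## References

N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

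Anonymous. Network Lasso Bandits. Manuscript.

B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *J. Comput. Syst. Sci.*, 2008.

A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099, 2020.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

N. Cesa-Bianchi, C. Gentile, and G. Zappella. A gang of bandits. *NeurIPS*, 2013a.

N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013b.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

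A. Das, A. Jain, W. Kong, and R. Sen. Efficient list-decodable regression using batches. *ICML*, 2023.

B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

C. Gentile, S. Li, and G. Zappella. Online clustering of bandits. *ICML*, 2014.

M. Herbster, S. Pasteris, F. Vitale, and M. Pontil. A gang of adversarial bandits. *NeurIPS*, 2021.

A. Jain, R. Sen, W. Kong, A. Das, and A. Orlitsky. Linear regression using heterogeneous data batches. *NeurIPS*, 2024.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

K. Lai, A. Rao, and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

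C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.

C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.

D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.

J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

S. Vempala and G. Wang. A spectral algorithm for learning mixture models. *J. Comput. Syst. Sci.*, 2004.

H. Yu, M. Kaminsky, P. Gibbons, and A. Flaxman. SybilGuard: defending against Sybil attacks via social networks. *SIGCOMM*, 2006.

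## A Some helper results

We use the Chernoff, Azuma–Hoeffding, and scalar and matrix Bernstein inequalities, together with two published results.

**Fact 1 (Padded partitions; see Mendel and Naor, 2007, Lemma 3.1).** *Given a pseudometric on $N$ points and a radius $r>0$, one can sample in polynomial time a partition with two properties. Every part has diameter $\lesssim r\log(2N)$. Each fixed set of diameter at most $r$ lies in one part with probability at least $0.99$.*

**Fact 2 (Tropp, 2016).** *Let $Z=\sum_iZ_i$ be a sum of independent centered $d_1\times d_2$ matrices, and let $\Lambda=\log(d_1+d_2)$. Then*
$$\mathbb E\|Z\|^2\lesssim\Lambda\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}+\Lambda^2\,\mathbb E\max_i\|Z_i\|^2 .$$

**Lemma 2 (Binary rewards).** *At the cost of a factor $\ell$ and an additive constant in the regret, we may assume that all rewards are $\pm1$.*

*Proof.* Let $b=1+2\sqrt{\log(eT)}$. Clip $y$ to $[-b,b]$, divide by $b$, and draw a sign with that mean. For a linear user, the conditional mean of the sign differs from $\langle\theta/b,x\rangle$ by at most $\int_{b-1}^\infty2e^{-r^2/2}\,dr\le T^{-2}$. So, except with probability $1/T$, the run can be coupled with one in which these means are exact. Replacing $\theta$ by $\theta/b$ divides the regret by $b\le\ell$. ∎

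The law of a sign is determined by its mean. After this reduction, every linear user therefore draws its reward afresh from a fixed law that depends on the arm.

**Lemma 3 (Ordering).** *Let $z_0$ be the number of consecutive pairs in the depth-first order with exactly one member in $\mathcal C$. Then $\mathbb Ez_0\le2s(\mathcal C)$.*

*Proof.* The tree paths between consecutive users together use each tree edge at most twice. Each counted pair has an edge of $\partial\mathcal C$ on its path. By Kirchhoff's theorem, $e$ belongs to the tree with probability $w_eR_e$. ∎

**Lemma 4 (Empirical distance).** *If $t_J\le T$, then with probability at least $1-e^{-\ell}$, on all pairs in the unit ball,*
$$\hat\rho\le2\rho+\zeta\quad\text{and}\quad\rho\le2\hat\rho+\zeta,\qquad\text{where }\zeta^2\lesssim d\ell/t_J .$$

*Proof.* Take a $1/T$-net of the ball with at most $(3T)^d$ points. Since $\rho_{\mathcal A}^2\in[0,2]$, Bernstein's inequality and a union bound give $|\hat\rho^2-\rho^2|\le\rho^2/2+O(d\ell/t_J)$ on all pairs of net points. Also,
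$$\rho_{\mathcal A}(v,v')^2\le\max_x|\Delta_v(x)-\Delta_{v'}(x)|\le2\|v-v'\|.$$
Rounding to the net thus changes either distance by at most $2\sqrt{2/T}$. ∎

**Proposition 2 (Boundary and centrality).** *For a partition of a connected unweighted graph into $k$ connected clusters, $\sum_{e\in\partial\mathcal P}R_e\le k-1+2|\partial\mathcal P|/c_{\mathcal G}$.*

*Proof.* Let $F$ be the incidence matrix of $\partial\mathcal P$, and write the Laplacian as $L=L_0+F^\top F$. The sum equals $\operatorname{tr}(FL^\dagger F^\top)$, and $FL^\dagger F^\top\preceq I$.

The kernel of $L_0$ has dimension $k$ and contains the constant vectors. Hence $Y=\{y:F^\top y\perp\ker L_0\}$ has codimension at most $k-1$. For $f=F^\top y$ with $y\in Y$,
$$f^\top L^\dagger f=\sup_x\,(2f^\top x-x^\top Lx)\le\sup_x\,(2f^\top x-x^\top L_0x)=f^\top L_0^\dagger f.$$
So the trace is at most $k-1+\operatorname{tr}(FL_0^\dagger F^\top)$. A boundary edge $\{m,m'\}$ contributes $(L_0^\dagger)_{mm}+(L_0^\dagger)_{m'm'}\le2/c_{\mathcal G}$ to the last trace. ∎

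## B Proofs of the claims

### B.1 Proof of Lemma 1

For (a), we have $\sum_xq(x)\Delta_{v_0}(x)\le\gamma$ and $\Delta_\theta\le2\Delta_{v_0}+2\rho_{\mathcal A}(v_0,\theta)^2$. A greedy arm for $v$ has $\Delta_v=0$, and so $\Delta_\theta\le\rho_{\mathcal A}(v,\theta)^2$ at that arm. Take expectations.

For (b), fix $\mathcal A$ and put
$$f(x)=\langle v-\theta,x\rangle,\qquad r^2=\frac K\gamma\sum_xq(x)f(x)^2,\qquad b=\sqrt\gamma+\rho_{\mathcal A}(v_0,\theta).$$
The lower bound on $q(x)$ gives
$$|f(x)|\le r\sqrt{\gamma+\Delta_{v_0}(x)}\le r\big(b+\sqrt{\Delta_\theta(x)}\big).$$
Next,
$$\Delta_v(x)-\Delta_\theta(x)=\max_{x'}\big(f(x')-\Delta_\theta(x')\big)-f(x).$$
The maximum is at least $-rb$, as seen by taking an optimal arm for $\theta$. It is at most $rb+r^2/4$. Hence
$$|\Delta_v(x)-\Delta_\theta(x)|\le c+r\sqrt{\Delta_\theta(x)},\qquad c=2rb+r^2/4.$$

Let $\sigma_\pm=|\sqrt{\Delta_v(x)}\pm\sqrt{\Delta_\theta(x)}|$. Then $\sigma_-\sigma_+\le c+r\sigma_+$. If $\sigma_->r$, this implies $(\sigma_--r)^2\le(\sigma_--r)\sigma_+\le c$. In all cases $\sigma_-\le r+\sqrt c$, and so
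$$\rho_{\mathcal A}(v,\theta)^2\le\tfrac52r^2+4rb.$$
Write $\epsilon=\sqrt K\|v-\theta\|_\Sigma$. Then $\mathbb Er^2=\epsilon^2/\gamma$ and $\mathbb Eb^2\le4\gamma$. By Cauchy–Schwarz, $\rho(v,\theta)^2\le\frac52\epsilon^2/\gamma+8\epsilon\le11\epsilon$. ∎

### B.2 Proof of Theorem 1

There are $D$ iterations, and their subspaces $W$ form an orthogonal decomposition of $\mathbb R^d$. Thus
$$\|\hat\mu-\mu\|^2=\sum_{\text{iterations}}\|P_W(\bar g^3-\mu)\|^2 .$$
Fix an iteration and condition on the earlier folds. Assume inductively that $S^\star\subseteq S$. All vectors below are projected on $V$, which preserves (3).

We apply the tail bound in (3) to $O(MdD)$ directions in total, each independent of the error concerned. For large $c_0$, all these applications succeed with probability at least $0.99$. Applying it to an orthonormal basis of $V$ gives $\|e_i\|^2\le\nu r$ for regular sources.

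**Split mode, the test.** Put $x=\mu_i-\mu$, $f=e_i^1-e_a^1$ and $f'=e_i^2-e_a^2$. The statistic is
$$\|x\|^2+\langle x,f+f'\rangle+\langle f,f'\rangle.$$
The tail bound gives $|\langle x,f+f'\rangle|\le4\sqrt\nu\|x\|$ and $|\langle f,f'\rangle|\le2\sqrt\nu\|f\|\le4\nu\sqrt r$. So all of $S^\star$ is kept. Every kept source satisfies $\|x\|^2\le4\sqrt\nu\|x\|+8\nu\sqrt r$, and therefore
$$\|\mu_i-\mu\|^2\le32\nu\sqrt r.\tag{4}$$

**Split mode, the scatter matrix.** Condition also on the first two folds of the iteration, which fixes $S$. Let $U$ have rows $\mu_i-\bar\mu$ for $i\in S$, and let $G=U^\top U$. Let $E$ and $E'$ have rows $e_i^3$ and $e_i^4$. Let $O$ have at most $d$ orthonormal columns that span the column space of $U$. The rows of $U$ sum to zero, so for a unit vector $v\in V$,
$$v^\top\hat Gv=\|Uv\|^2+\langle Uv,(E+E')v\rangle+v^\top E^\top E'v-|S|\langle v,\bar e^3\rangle\langle v,\bar e^4\rangle.$$
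It follows that
$$\tfrac12G-\beta I\preceq\hat G\preceq\tfrac32G+\beta I,\tag{5}$$
where
$$\beta=\|O^\top E\|^2+\|O^\top E'\|^2+\|E^\top E'\|+|S|\big(\|\bar e^3\|^2+\|\bar e^4\|^2\big).$$

By (3), $\mathbb E\max_i\|e_i\|^2\le\nu d+Mde^{-\ell}\nu T^2\le2\nu d$. We now bound the terms of $\beta$.

- The matrix $O^\top E$ equals $\sum_io_i(e_i^3)^\top$, where the $o_i$ are the rows of $O$. Both variance terms in Fact 2 are at most $\nu d$, and $\|o_i\|\le1$. Hence $\mathbb E\|O^\top E\|^2\lesssim\ell^2\nu d$, and likewise for $E'$.
- For $E^\top E'=\sum_ie_i^3(e_i^4)^\top$, the variance terms are at most $M\nu^2d$ and the maximum term is at most $4\nu^2d^2$. Hence $\mathbb E\|E^\top E'\|\lesssim\ell\nu(d+\sqrt{Md})$.
- By independence, $|S|\,\mathbb E\|\bar e^3\|^2\le\nu d$, and likewise for $\bar e^4$.

By Markov's inequality, except with probability $2/\ell$,
$$\beta\lesssim\ell^3\nu(d+\sqrt{Md}),\qquad\|\bar e^3\|^2\le\ell\nu d/h.\tag{6}$$

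**Split mode, the error on $W$.** By (4), $\operatorname{tr}G\le32M\nu\sqrt r$. So the $(\lfloor r/2\rfloor+1)$-th largest eigenvalue of $G$ is at most $64M\nu/\sqrt r$. Using both sides of (5), every unit vector $v\in W$ satisfies
$$h\langle v,\mu-\bar\mu\rangle^2\le v^\top Gv\le192M\nu/\sqrt r+4\beta.$$
Also $\|\mu-\bar\mu\|^2\le32\nu\sqrt r$ by (4). Since $\min\{x,y+y'\}\le\sqrt{xy}+y'$ for nonnegative numbers,
$$\|P_W(\bar\mu-\mu)\|^2\lesssim\min\big\{\nu\sqrt d,\ \nu\sqrt{M/h}+\beta/h\big\}.$$
Add $\|\bar e^3\|^2$, insert (6), and sum over the $D\le\ell$ iterations. This gives the bound in (a). The total failure probability is at most $0.01+2D/\ell\le0.02$.

**Robust mode.** Members of $S^\star$ satisfy $\|g_i-g_a\|^2\le4\nu r$ and are kept. The test ensures $\operatorname{tr}\hat G\le4M\nu r$, and $\hat G$ is positive semidefinite. So its eigenvalues on $W$ are at most $8M\nu$.

Let $g^\star$ be the average of the $g_i$ over $S^\star$. For a unit vector $v\in W$,
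$$h\langle v,g^\star-\bar g\rangle^2\le\sum_{i\in S^\star}\langle v,g_i-\bar g\rangle^2\le8M\nu.$$
Finally, $\|g^\star-\mu\|^2\le\ell\nu d/h$ except with probability $1/\ell$. Summing over the iterations gives (b). ∎

### B.3 Accuracy of one stage

Assume binary rewards and condition on the tree. Let $X\subseteq[0,1)$ be the set of positions of $\mathcal C$, and let $p\le\alpha$ be its measure. Put
$$z=\max\{z_0,1\},\qquad H=H(\alpha,z),\qquad\chi=\max\{\alpha,H/B\}.$$
In both environments $H\ge d+z$.

An interval is *pure* if it is contained in $X$. Among the dyadic intervals of any one length, at most $z$ meet $X$ without being pure.

Fix an epoch with $t_J\le T$, imagined to run to completion, and suppose the event of Lemma 4 holds. Call a stage $j\ge1$ *favorable* if
$$p\lambda_j\ge400\chi.\tag{7}$$
The favorable stages form an initial segment. In such a stage $t_J\ge pB\lambda_ju_j\ge du_j$, and consequently
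$$\zeta^2\lesssim\tau_j/\ell^5.\tag{8}$$

Let $\mathsf P_j$ be the statement that every pure stage-$j$ cell $I$ is live and has $\hat\rho(v_I,\theta)\le\sqrt{\tau_j}$. The statement $\mathsf P_0$ holds because $\tau_0=2$.

**Lemma 5.** *If stage $j$ is favorable and $\mathsf P_{j-1}$ holds, then $\mathsf P_j$ holds with conditional probability at least $1-e^{-\ell/4}$.*

*Proof.* Write $\tau,\lambda,u$ for $\tau_j,\lambda_j,u_j$. By $\mathsf P_{j-1}$, all pure cells are active, and their inherited vectors lie within $\sqrt{\tau_{j-1}}$ of $\theta$.

Say that a trial *succeeds* if every pure cell chooses a vector within $\hat\rho$-distance $\sqrt\tau/3$ of $\theta$. We show that each trial succeeds with probability at least $0.9$, given the past.

*Step 1: grouping.* With probability at least $0.99$, all pure cells lie in one group. Consider that group from now on. By Fact 1, Lemma 4 and (8), its center satisfies $\rho(v_0,\theta)\lesssim\log(2T)\sqrt\tau$. For large $c_0$ this gives
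$$\rho(v_0,\theta)^2\le\gamma:=\ell^2\tau.\tag{9}$$

*Step 2: whitening.* Put $\kappa=\ell/u$ and $\bar A=\Sigma+\kappa I_d$. The matrices $\bar A^{-1/2}\big(\sum_xq(x)xx^\top\big)\bar A^{-1/2}$ are positive semidefinite, have norm at most $1/\kappa$, and have mean at most $I_d$. Since $t_J\kappa\ge\ell$, matrix Bernstein gives $A\succeq\bar A/2$ with probability at least $0.99$.

By independence and Jensen's inequality,
$$\mathbb E\|\bar A^{-1/2}(\hat\Sigma-\Sigma)\theta\|^2\le\operatorname{tr}(\bar A^{-1}\Sigma)/t_J\le d/t_J\le1/u.$$
So this squared norm is at most $100/u$ with probability at least $0.99$. Let $\mu=A^{-1/2}\Sigma\theta$. Then $A^{1/2}\theta-\mu=A^{-1/2}\big((\hat\Sigma-\Sigma)\theta+\kappa\theta\big)$, whose squared norm is $\lesssim\ell/u$.

Projection on the unit ball in the $A$-norm does not increase the $A$-distance to $\theta$. The list entry $v$ made from any $\hat\mu$ therefore satisfies
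$$\|v-\theta\|_\Sigma^2\le2\|\hat\mu-A^{1/2}\theta\|^2\lesssim\|\hat\mu-\mu\|^2+\ell/u.\tag{10}$$

*Step 3: a suitable length.* Let $\delta$ be the largest dyadic number not exceeding $p/(200\max\{z,\lambda\})$. By (7), $pB\lambda^2\ge400H\lambda\ge400\max\{z,\lambda\}$. Hence $\delta\ge1/(B\lambda^2)$, and the policy uses this length.

Let $\delta'$ be the larger of $\delta$ and the cell length $1/(B\lambda)$. Then $z\delta'\le p/200$, so pure dyadic intervals of length $\delta'$ cover at least half of $X$. At least $p/(2\delta)$ intervals of length $\delta$ are therefore covered by pure cells.

Let $S^\star$ be the selected intervals among these, and let $h=|S^\star|$. Let $M$ be the number of selected intervals in the group. The number $h_0=p/(\delta\lambda)$ satisfies
$$200\le h_0\le400\max\{1,z/\lambda\}.$$
We have $\mathbb Eh\ge h_0/2$ and $\mathbb EM\le h_0/p$. By Chernoff's bounds, with probability at least $0.99$,
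$$h\ge h_0/4,\qquad M\le2h_0/p.$$
Each fold uses $N=t_J\delta=upB\lambda/h_0\ge uH/h_0$ samples per interval. Thus
$$\nu=16\ell/N\le16\ell h_0/(uH).\tag{11}$$

*Step 4: the sources are regular.* This step concerns all selected intervals of the group in the stationary environment, and those of $S^\star$ in the adversarial one.

For each such interval and each window, the successive samples can be read from a fresh i.i.d. sequence. These sequences are independent of each other and of the past. We analyze the first $N$ terms of each sequence. They are the samples actually collected unless the interval receives fewer than $N$ visits. That has probability at most $e^{-N/4}$, and $N\ge u\ge\ell^6$. The same applies to the collection from pure cells in step 4 of Algorithm 2. All such shortfalls together have probability at most $0.01$.

For a unit vector $v$, the variable $\langle v,A^{-1/2}x\rangle y$ has second moment at most $2$. Moreover $\|A^{-1/2}x\|\le\kappa^{-1/2}\le\sqrt{N/\ell}$. Bernstein's inequality bounds the probability that the average deviates by more than $4\sqrt{\ell/N}$ by $2e^{-12\ell/7}\le e^{-\ell}$. The other conditions in (3) follow from the same two bounds and $N\le T$. The sources in $S^\star$ have mean $\mu$.

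*Step 5: the list contains a good vector.* Fix an anchor in $S^\star$. If $z\le\lambda$, then $h_0\le400$. By (3) and (11), the anchor's first-fold vector has squared error at most $\nu d\lesssim\ell/u$, except with probability $de^{-\ell}$.

If $z>\lambda$, then $h_0\lesssim z/\lambda\le z$. By (7), also
$$M\lesssim\frac z{p\lambda}\le\frac z\alpha .$$
The bounds of Theorem 1 are nonincreasing in $h$, so we may evaluate them at $h_0/4$. In the stationary environment,
$$d+\min\big\{h_0\sqrt d,\sqrt{M(d+h_0)}\big\}\lesssim H.$$
In the adversarial environment, $d+M\lesssim H$. By (11), the appropriate mode gives $\|\hat\mu-\mu\|^2\lesssim\ell^5/u$ with probability at least $0.98$.

In both cases, (10) shows that the list contains a vector with $\|v-\theta\|_\Sigma^2\lesssim\ell^5/u$.

*Step 6: the choice.* On a pure cell, the excess loss $(\langle v,x\rangle-y)^2-(\langle\theta,x\rangle-y)^2$ of a list entry $v$ has mean $\|v-\theta\|_\Sigma^2$. Its absolute value is at most $4$, and its second moment is at most $16\|v-\theta\|_\Sigma^2$.

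Apply Bernstein's inequality with a union bound over cells and list entries. With probability at least $0.99$, every empirical excess loss is within $\frac12\|v-\theta\|_\Sigma^2+O(\ell/u)$ of its mean. Each pure cell then chooses a vector with
$$\sqrt K\|v-\theta\|_\Sigma\lesssim\sqrt{K\ell^5/u}=\tau/\sqrt\ell .$$
By (9) and Lemma 1(b), $\rho(v,\theta)^2\lesssim\tau/\sqrt\ell$. By Lemma 4 and (8), $\hat\rho(v,\theta)\le\sqrt\tau/3$ for large $c_0$. The failure probabilities in Steps 1–6 sum to less than $0.1$.

*Step 7: combining the trials.* By Azuma–Hoeffding, more than half of the trials succeed with probability at least $1-e^{-\ell/4}$. For a pure cell, any successful choice then qualifies as $v_I$. Any qualifying choice is within $\frac23\sqrt\tau$ of a successful one, and hence within $\sqrt\tau$ of $\theta$. It is then within $2\sqrt{\tau_{j-1}}$ of $\bar v_I$, so the cell is live. ∎

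### B.4 Regret bound

*Proof of Theorem 2.* Keep the notation of Section B.3. At most $\ell$ epochs have $t_J\le T$, and each has at most $\ell$ stages. So, except with probability $1/T$, Lemma 4 holds in all these epochs and $\mathsf P_j$ holds in all their favorable stages. The exceptional event contributes at most $2$ to the regret. In bounding the regret of a window below, we use only those good events that were determined before its stage began.

**Accuracy at each position.** For $\xi\in X$, let $j(\xi)$ be the last favorable stage at which the cell of $\xi$ is pure, or $0$ if there is none. For $j\le j(\xi)$, the cell of $\xi$ is live and its vector is within $\hat\rho$-distance $\sqrt{\tau_j}$ of $\theta$.

At any later stage $j$, the two distance checks ensure that a live cell's vector is within $4\sqrt{\tau_{j-1}}$ of the vector of each child. This holds whatever rewards were observed. Summing a geometric series, every live stage-$j$ cell $I\ni\xi$ satisfies
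$$\hat\rho(v_I,\theta)\le15\sqrt{\tau_{\min\{j,j(\xi)\}}}.\tag{12}$$

We convert $\hat\rho$ to $\rho$ by Lemma 4 and (8) when $j(\xi)\ge1$, and use $\rho^2\le\tau_0$ otherwise. Then (12) has two consequences.

- The vector $v$ assigned to $\xi$ at the end of the epoch has $\rho(v,\theta)^2\lesssim\tau_{j(\xi)}$.
- By the activity check and the diameter bound in Fact 1, any design played at $\xi$ in stage $j$ has a center with $\rho(v_0,\theta)^2\lesssim\ell^2\tau_j+\tau_{j(\xi)}$.

The set $\{\xi\in X:j(\xi)<j\}$ has measure at most $z/(B\lambda_j)$ if $j$ is favorable. Otherwise its measure is $p<400\chi/\lambda_j$. In both cases the measure is at most $400\chi/\lambda_j$. Since $\tau_j=\lambda_j\tau_J$,
$$\int_X\tau_{j(\xi)}\,d\xi\le p\tau_J+\sum_{j=1}^J\tau_{j-1}\frac{400\chi}{\lambda_j}\lesssim\ell\chi\tau_J.\tag{13}$$

**Greedy rounds.** Apply Lemma 1(a) and (13) to the previous epoch. Greedy play in epoch $J$ contributes $\lesssim\ell\chi\tau_J$ per round to $\mathcal R_{\mathcal C}$. For $J=1$ this is immediate, because $\tau_1=1$ and $p\le\chi$.

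**Exploratory rounds.** A window of stage $j$ contains in expectation at most $2t_Jp/\lambda_j$ exploratory rounds with position in $X$. In step 3 of Algorithm 2, this holds because each position is selected with probability at most $1/\lambda_j$. In step 4, the expected number is at most
$$\sum_Iu_j\frac{|I\cap X|}{|I|}=u_jB\lambda_jp=\frac{t_Jp}{\lambda_j}.$$
By Lemma 1(a), such a round has expected regret $\lesssim\ell^2\tau_j+\tau_{j(\xi)}$ given its position and the past. The first term contributes $\lesssim\ell^2pt_J\tau_J$ per window. By (13), the second contributes $\lesssim\ell\chi t_J\tau_J$.

**Summation.** An epoch has $\lesssim\ell^4$ windows, so its regret is
$$\lesssim\ell^6\chi t_J\tau_J=\ell^9\chi\sqrt{KBt_J}.$$
These terms grow geometrically in $J$. Their sum over epochs with $t_J\le T$ is $\lesssim\ell^9\chi\sqrt{KBT}$. A final epoch with $t_J>T$ has only greedy rounds, and contributes $\lesssim T\ell\chi\tau_J\le\ell^4\chi\sqrt{KBT}$.

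Lemma 2 adds a factor $\ell$. The additive constants are absorbed because $\chi\sqrt{BT}\ge\sqrt{T/B}\ge1$. Given the tree, we have shown that
$$\mathcal R_{\mathcal C}(T)\lesssim\ell^{10}\sqrt{KT}\big(\alpha\sqrt B+H(\alpha,z)/\sqrt B\big).$$
The function $H(\alpha,\cdot)$ is concave and increasing, and $\mathbb Ez\le3s$ by Lemma 3. Hence $\mathbb EH(\alpha,z)\le3H(\alpha,s)$, which proves the first claim.

The second claim follows by substitution if $H(\alpha,s)/\alpha\le T$. Otherwise it follows from $\mathcal R_{\mathcal C}(T)\le2\alpha T$. ∎

*Proof of Corollary 1.* The claim is trivial if $H_{\mathcal P}>T$. Every spanning tree has an edge leaving each cluster, so $s(\mathcal C)\ge1$. Apply Theorem 2 to each cluster with $\alpha_{\mathcal C}=\max\{|\mathcal C|/n,1/k\}$. Then $\sum_{\mathcal C}\alpha_{\mathcal C}\le2$. By Cauchy–Schwarz,
$$\sum_{\mathcal C}\sqrt{s(\mathcal C)\,(d+s(\mathcal C))/\alpha_{\mathcal C}}\le\sqrt{ks(kd+s)}.$$
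Thus $\sum_{\mathcal C}H(\alpha_{\mathcal C},s(\mathcal C))\le H_{\mathcal P}$, and summing the regret bounds finishes the proof. ∎

### B.5 Proof of Proposition 1

Use binary rewards and the same random order. Let $\mathcal N$ be a $1/T$-net of the unit ball with at most $(3T)^d$ points. For each $S\subseteq\mathcal V$ and $v\in\mathcal N$, create a specialist that is awake on $S$ and predicts $\langle v,x\rangle$. Give it the initial weight $(2n)^{-z_0(S)}/(4|\mathcal N|)$, where $z_0(S)$ counts the changes of membership in $S$ along the order. These weights sum to at most one.

For each arm, predict the weighted mean $\hat y$ of the awake specialists. After the round, multiply the weight of each awake specialist by
$$\exp\Big(\tfrac18\big[(\hat y-y)^2-(\langle v,x\rangle-y)^2\big]\Big).$$
The square loss is $\frac18$-exp-concave on $[-1,1]$, so the total weight never increases. Consider the specialist with $S=\mathcal C$ and $v$ nearest to $\theta$. Its final weight is at most one. Taking logarithms and expectations, and using Lemma 3, gives
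$$\mathbb E\sum_{t:\,m(t)\in\mathcal C}\big(\hat y(t)-\langle\theta,x(t)\rangle\big)^2\lesssim d\log(3T)+s\log(2n).$$

Select arms by inverse gap weighting with learning rate $g$. By Foster and Rakhlin [2020, Lemma 3], the expected regret of a round is at most $2K/g$ plus $g/4$ times the expected squared error at the played arm. Sum over the rounds of $\mathcal C$ and take $g=\sqrt{KT/B}$. ∎

### B.6 Computational lower bounds

*Proof of Theorem 3.* Suppose that such a policy exists. Put $\Gamma=\min\{s\sqrt d,\sqrt{sd/\alpha}\}$ and $\varepsilon'=\min\{\varepsilon,a,1\}/4$. Let $n$ be the power of two in $[s/\alpha,2s/\alpha)$, and set
$$k_1=\big\lfloor d^{-\varepsilon'}\min\{s,\sqrt n\}\big\rfloor,\qquad k_2=\big\lfloor d^{1/2-\varepsilon'}\big\rfloor .$$
These parameters are covered by the conjecture, and $k_1k_2\asymp d^{-2\varepsilon'}\Gamma$. We build a test whose error tends to zero. Write $S$ and $Q$ for the planted rows and columns, with $S=\emptyset$ under the null.

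**Gaussian entries.** Let $\varphi_c$ be the density of $N(c,1)$, and take $c=1/\log d$. Replace each one in the input by a draw from $\varphi_c$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_c)_+$, using rejection sampling.

The region where $\varphi_c>2\varphi_0$ has Gaussian measure $d^{-\omega(1)}$. So a uniform bit becomes $N(0,1)$ up to total variation $d^{-\omega(1)}$. We ignore the total error, which is $o(1)$.

Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. Then multiply both results on the right by the same Haar orthogonal matrix. We obtain
$$Y=\psi\mathbf 1_Sv^\top+Z,\qquad Y'=\psi\mathbf 1_Sv^\top+Z',\qquad\psi=c/\sqrt2 .$$
Here $Z$ and $Z'$ are independent standard Gaussian matrices, independent of $(S,v)$. The vector $v$ is uniform on the sphere of radius $\sqrt{k_2}$. With probability $1-o(1)$, $\|v\|_1\ge\frac12\sqrt d\,\|v\|$.

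**Spreading the rows.** Let $L$ be the power of two with $s/4<k_1L\le s/2$. Divide the rows of $Y$ into blocks of size $L$, and multiply each block by the normalized Sylvester–Hadamard matrix. The noise remains standard Gaussian. The mean becomes $\psi fv^\top$ for a vector $f$ with $\|f\|^2=k_1$.

A given planted row shares its block with another with probability at most $k_1L/n\le\alpha/2=o(1)$. So with probability $1-o(1)$, at least $k_1/2$ blocks contain exactly one planted row. In each of them, at least half the entries of $f$ equal $+L^{-1/2}$. Let $\mathcal C$ be the set of rows with this value in these blocks. Then
$$s/16\le|\mathcal C|\le s/2 .$$
On the complete graph $R_e=2/n$, so $s(\mathcal C)\le2|\mathcal C|\le s$. The mass of $\mathcal C$ lies in $[\alpha/32,\alpha]$.

**Simulating the bandit.** Let $N=\lceil2T/(nd)\rceil$. One $N(\mu,1)$ variable can be turned into $N$ independent $N(\mu/\sqrt N,1)$ variables without knowing $\mu$. To do so, append $N-1$ standard Gaussians and apply an orthogonal map that sends the first basis vector to $\mathbf 1/\sqrt N$.

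Do this for every entry of the transformed $Y$. When user $m$ plays $\pm e_i$, return $\pm$ the next unused variable of entry $(m,i)$. This simulates the simple instance with
$$\theta_m=\psi f_mv/\sqrt N .$$
Since $T\ge n^2d^2$, we have $N\ge k_1k_2$, and so $\|\theta_m\|\le1$. By Chernoff's bounds, with probability $1-o(1)$ every pair $(m,i)$ occurs between $T/(2nd)$ and $N$ times. If the variables run out, the test answers "null".

**Low regret reveals $v$.** Let $\theta$ be the common vector of $\mathcal C$. The optimal expected reward on $\mathcal C$ is
$$\mathrm{OPT}=\frac{T|\mathcal C|}{nd}\|\theta\|_1\gtrsim\psi\alpha T\sqrt{\frac{k_2}{LNd}}\asymp\psi\sqrt{\alpha Tk_1k_2}\asymp\psi d^{-\varepsilon'}\sqrt{\alpha T\Gamma}.$$
The assumed regret bound is therefore $o(\mathrm{OPT})$. By Markov's inequality, the realized sum of gaps on $\mathcal C$ is at most $\mathrm{OPT}/4$ with probability $1-o(1)$. By the lower bound on the visit counts, the realized sum of optimal mean rewards on $\mathcal C$ is at least $\mathrm{OPT}/2$.

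Let $\hat x_m$ be the sum of the arms played for user $m$. Then $\sum_{m\in\mathcal C}\langle\theta,\hat x_m\rangle\ge\mathrm{OPT}/4$. Some $m\in\mathcal C$ thus satisfies
$$\langle\theta,\hat x_m\rangle\ge\frac T{4nd}\|\theta\|_1\ge\frac{T\sqrt d}{8nd}\|\theta\|,\qquad\|\hat x_m\|\le N\sqrt d\le\frac{3T\sqrt d}{nd}.$$
The unit vector $\hat v_m=\hat x_m/\|\hat x_m\|$ then has $\langle\hat v_m,v\rangle\ge\|v\|/24$. For users with $\hat x_m=0$, set $\hat v_m=0$.

**The test.** Answer "planted" if some row of $Y'$ has inner product at least $\log d$ with some $\hat v_m$. The vectors $\hat v_m$ are independent of $Z'$. So all $n^2$ noise contributions are $O(\sqrt{\log d})$ with probability $1-o(1)$.

Under the null, the test therefore answers correctly with probability $1-o(1)$. In the planted case, one inner product has signal part at least $\psi\sqrt{k_2}/24\gg\log d$, so the test is again correct with probability $1-o(1)$. This contradicts the conjecture. ∎

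*Proof of Theorem 4.* Use the same construction with $\alpha=1/s$, omitting the Hadamard step. The users in $S$ have vector $\theta=\psi v/\sqrt N$, and all others have vector $0$. These two clusters have boundary at most $2k_1\le s$. Moreover,
$$\frac{\|\Theta\|_F^2}{nd}=\frac{\psi^2k_1k_2}{Nnd}\asymp\psi^2d^{-2\varepsilon'}\,\frac{s\sqrt d}T .$$
An estimator with the stated guarantee would have $\|\hat\Theta-\Theta\|_F^2\le\|\Theta\|_F^2/4$ with probability $1-o(1)$. Some $m\in S$ would then satisfy $\|\hat\theta_m-\theta\|\le\|\theta\|/2$. The normalized row $\hat v_m=\hat\theta_m/\|\hat\theta_m\|$ would have $\langle\hat v_m,v\rangle\ge\|v\|/2$. Applying the same test to the normalized rows of $\hat\Theta$ contradicts the conjecture. ∎
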